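\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\newtheorem{defn}{\sc Definition}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\REC}{\mathrm{REC}_p(q,\A)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\large\sc On the loss and return of the sparse support in $l_p$ regularized $Z$-tensor complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Deb and Das showed that, for a feasible $Z$-tensor complementarity problem and $0<p<1$, the global minimizers of the $l_p$ regularized Fischer--Burmeister model tend to a sparse solution as the parameter $t$ tends to zero. We study the set of $t$ for which these minimizers have the support of that solution. The set contains all small $t$, but it is far from being an interval. For every $p\in(0,1)$, order $m\ge2$ and dimension $n\ge4$, we construct a triangular $Z$-tensor, as strongly diagonally dominant as desired, for which it has at least $\max\{2^{n-3},\frac12(m-1)^{n-3}\}$ connected components. For fixed rational $p$ we prove an upper bound $m^{O(n)}$, so the worst case is $m^{\Theta(n)}$. In dimension four and for large enough order, success and failure can be prescribed on any two disjoint compact sets of positive parameters.

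\medskip
\noindent{\bf Keywords:} Tensor complementarity problem, sparse solution, $Z$-tensor, $l_p$ regularization, regularization path.

\noindent{\bf AMS subject classifications:} 15A69, 90C31, 90C33.
\end{abstract}

\section{Introduction}

Luo, Qi and Xiu \cite{LQX} brought least element theory to the search for sparse solutions of tensor complementarity problems. For a real tensor $\A$ of order $m$ and dimension $n$ and a vector $q\in\R^n$, the problem TCP$(q,\A)$ asks for $u\in\R^n$ with
\begin{equation}
u\ge0,\qquad F(u):=\A u^{m-1}+q\ge0,\qquad u^TF(u)=0 .
\end{equation}
The case $m=2$ is the linear complementarity problem. A solution is \emph{sparse} if no solution has fewer nonzero entries. For sparse solutions of linear problems see \cite{CX,SZX}, and for a further class of tensors see \cite{SDCW}.

Extending a model of Shang, Zhang and Xiu \cite{SZX} from matrices to tensors, Deb and Das \cite{DD} proposed the problem
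\begin{equation}\label{model}
\min_{u\in\R^n}\ f_t(u)=\frac12\sum_{i=1}^n\phi\big(u_i,F_i(u)\big)^2+t\sum_{i=1}^n|u_i|^p ,
\end{equation}
where $t>0$, $0<p<1$, and $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ is the Fischer--Burmeister function. Their results concern the two ends of the parameter range. For a feasible problem with a $Z$-tensor, the minimizers tend to a sparse solution as $t\to0$ \cite[Theorem 3.4 and its corollary]{DD}. For large $t$ they give thresholds above which the minimizers have fewer than a given number of nonzero entries \cite[Theorem 3.9]{DD}. Since $Z$-tensor problems are ordered by a least element, one might hope to join the two ends by a sharp threshold, below which the support is correct and above which it is not. Such a threshold exists for diagonal tensors.

We determine how badly this fails. The support is indeed correct for all small $t$ (Theorem \ref{small}). However, the signs of polynomials in $t$ computed by an arbitrary short program can be made to appear as the support of the minimizers (Theorem \ref{main}). As a result, the set of successful parameters can have $\max\{2^{n-3},\frac12(m-1)^{n-3}\}$ or more components when $n\ge4$ (Theorem \ref{lower}). The tensors are triangular and strictly diagonally dominant, so the complementarity problem itself has one solution, found by forward substitution. For fixed rational $p$ the lower bound is optimal up to a constant factor in the exponent (Theorem \ref{upper}).

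The closest earlier results concern other parametric problems. Exponentially many breakpoints are known for parametric integer programs \cite{Car}, support vector machines \cite{GJM} and the Lasso \cite{MY}. For the Lasso the worst case is $(3^n+1)/2$ linear pieces. For $l_p$ regularized least squares with $p<1$, the path of global minimizers is known to jump \cite{YA}, and sparsity thresholds were given in \cite{CGWY}. These works do not impose a $Z$ sign pattern, and we know of no earlier lower bound for the path of (\ref{model}). Our paths return to one and the same support, and the number of returns is unbounded already for $n=4$.

Three of the devices used below come from elsewhere. Excluding small nonzero entries through the first order condition is the lower bound argument of Chen, Xu and Ye \cite{CXY}, also used in \cite{DD,SZX}. Hiding an arbitrary polynomial as a small perturbation of a power of a positive linear form appears in the work of Hrube\v{s} \cite{Hru} on monotone arithmetic circuits. Composing Chebyshev polynomials to obtain many sign changes is classical.

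Section 2 fixes the notation and states two known theorems. Section 3 contains the result for small $t$, the construction, and the two bounds. Section 4 lists what remains open.

\section{Preliminaries}

Throughout, $p\in(0,1)$ is fixed, $m\ge2$, $d=m-1$ and $\alpha=p/d$. We write $[n]=\{1,\dots,n\}$, $c_+=\max\{c,0\}$, $c_-=\max\{-c,0\}$, $\supp u=\{i:u_i\ne0\}$ and $\|u\|_p^p=\sum_i|u_i|^p$. The Euclidean norm is $\|\cdot\|$. A \emph{form} is a homogeneous polynomial, and \emph{minimizer} always means global minimizer. The function $f_t$ is continuous and coercive, so it has minimizers.

The set of real tensors of order $m$ and dimension $n$ is $T_{m,n}$, and
\[(\A u^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m}.\]
The entries $a_{i\dots i}$ are the diagonal entries. The problem TCP$(q,\A)$ is \emph{feasible} if the set FEA$(q,\A)=\{u\ge0:F(u)\ge0\}$ is nonempty.

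Put $\Phi(u)=(\phi(u_i,F_i(u)))_{i\in[n]}$ and $\psi=\frac12\phi^2$. The function $\phi$ is positively homogeneous of degree one and $2$-Lipschitz in each argument, and $\psi$ is continuously differentiable. The formula for $\phi$ gives
\begin{equation}\label{psi}
\psi(a,b)\ge\tfrac12\max\{a_-,b_-\}^2,\qquad \psi(0,b)=2b_-^2,\qquad \lim_{a\to+\infty}\psi(a,b)=\tfrac12b^2,
\end{equation}
where the limit is uniform for bounded $b$.

\begin{defn}
A tensor is a \emph{$Z$-tensor} if it has no positive entry off the diagonal. For $0<\eta<1$, a $Z$-tensor is \emph{$\eta$-triangular} if, for each $i$,
\begin{enumerate}
\item[(i)] $a_{i\dots i}>0$;
\item[(ii)] an off-diagonal entry $a_{ii_2\dots i_m}$ is nonzero only if $i_2,\dots,i_m<i$;
\item[(iii)] the absolute values of these off-diagonal entries sum to at most $\eta\,a_{i\dots i}$.
\end{enumerate}
\end{defn}

For an $\eta$-triangular tensor, $F_i(u)=a_{i\dots i}u_i^d-P_i(u_1,\dots,u_{i-1})+q_i$ for a form $P_i$. Hence TCP$(q,\A)$ has exactly one solution $y$, given recursively by $a_{i\dots i}y_i^d=(P_i(y_1,\dots,y_{i-1})-q_i)_+$.

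\begin{theorem}[{\cite[Corollary 1]{LQX}}]
If $\A$ is a $Z$-tensor and TCP$(q,\A)$ is feasible, then FEA$(q,\A)$ has a least element $y$, and $y$ solves TCP$(q,\A)$.
\end{theorem}

Every solution dominates $y$. So $y$ is sparse, and all sparse solutions have support $\supp y$.

\begin{defn}
For a feasible problem with a $Z$-tensor, the \emph{recovery set} is
\[\REC=\{t>0:\ \supp u=\supp y\text{ for every minimizer $u$ of }f_t\}.\]
\end{defn}

\begin{defn}
A \emph{program of degree $d$ and length $k\ge1$} is a sequence of real polynomials
\[h_1(t)=t,\qquad h_i=Q_i(h_1,\dots,h_{i-1})\quad(2\le i\le k),\]
where each $Q_i$ is a real polynomial of total degree at most $d$. An \emph{output} of the program is a polynomial $V(h_1,\dots,h_k)$ with $V$ of total degree at most $d$.
\end{defn}

The upper bound uses quantifier elimination in the following form.

\begin{theorem}[\cite{BPR}]\label{qe}
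There is an absolute constant $C_0$ with the following property. Consider a prenex formula over $\R$ with $l\ge1$ free variables and one or two blocks of quantifiers, built from $s$ real polynomials of degree at most $D$, where $D\ge2$. Let $k$ be the product of the block sizes. Then there is an equivalent quantifier-free formula in which the number of polynomials and their degrees are at most $(sD)^{C_0lk}$.
\end{theorem}

\section{Main results}

We begin with small $t$. The least element turns out to be regular on its support without any further assumption.

\begin{lemma}\label{regular}
Let $\A$ be a $Z$-tensor, let $y\ne0$ be the least element of FEA$(q,\A)$, and let $I=\supp y$. Then the matrix $B=(\partial_jF_i(y))_{i,j\in I}$ is nonsingular.
\end{lemma}

\begin{proof}
Suppose that $Bv=0$ with $v\neq0$. The off-diagonal entries of $B$ are nonpositive, so
\[(B|v|)_i\le|B_{ii}v_i|-\Big|\sum_{j\ne i}B_{ij}v_j\Big|=0\qquad(i\in I).\]
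For small $\eps\ge0$ put $u_i(\eps)=(y_i^d-\eps d\,y_i^{d-1}|v_i|)^{1/d}$ for $i\in I$, and $u_i(\eps)=0$ otherwise. Each $u_i(\eps)^d$ is affine in $\eps$. Each monomial of degree $d$ in $u(\eps)$ is therefore a geometric mean of nonnegative affine functions, and is concave. Thus $F_i(u(\eps))$ is convex in $\eps$.

For $i\in I$ this function vanishes at $\eps=0$ and has derivative $-(B|v|)_i\ge0$ there, so it is nonnegative. For $i\notin I$ we have $F_i(u(\eps))\ge F_i(y)\ge0$, because $0\le u(\eps)\le y$ and $y_i=0$. Hence for small $\eps>0$ the vector $u(\eps)$ is feasible, lies below $y$ and differs from $y$. This is a contradiction.
\end{proof}

\begin{theorem}\label{small}
Let $\A$ be a $Z$-tensor and let TCP$(q,\A)$ be feasible, with least element $y$. Then $\REC$ contains an interval $(0,t_0)$ with $t_0>0$, and the minimizers $u$ of $f_t$ satisfy $\|u-y\|=O(t)$ as $t\to0$.
\end{theorem}

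\begin{proof}
If $y=0$, then $0$ is the only minimizer for every $t$. Otherwise let $I=\supp y$ and $J=[n]\setminus I$. A minimizer $u$ satisfies
\begin{equation}\label{compare}
\tfrac12\|\Phi(u)\|^2+t\|u\|_p^p\le t\|y\|_p^p .
\end{equation}
As in \cite{DD}, the minimizers are therefore bounded, and any limit of minimizers as $t\to0$ is a solution $\bar u\ge y$ with $\|\bar u\|_p^p\le\|y\|_p^p$. So all minimizers tend to $y$. In what follows $t$ is small and the constants do not depend on $t$ or $u$.

For $i\in I$ we have $|F_i(u)|\le2\|\Phi(u)\|$, because $\phi(a,0)=0$ and $\partial_b\phi(a,0)=-1$ for $a>0$. By Lemma \ref{regular}, the map $u\mapsto(F_I(u),u_J)$ is a diffeomorphism near $y$. Hence
\begin{equation}\label{eb}
\|u-y\|\le C_1\big(\|\Phi(u)\|+\|u_J\|\big).
\end{equation}
The function $\|u_I\|_p^p$ is Lipschitz near $y$, so (\ref{compare}) gives
\[\tfrac12\|\Phi(u)\|^2+t\|u_J\|_p^p\le C_2t\big(\|\Phi(u)\|+\|u_J\|\big).\]
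Since $u_J\to0$ and $p<1$, we have $C_2\|u_J\|\le\|u_J\|_p^p$, and so $\|\Phi(u)\|\le2C_2t$.

If $u_j\ne0$ for some $j\in J$, then $\partial_jf_t(u)=0$. This yields $tp|u_j|^{p-1}\le C_3\|\Phi(u)\|\le2C_2C_3t$, which is impossible when $|u_j|$ is small. Thus $u_J=0$, and (\ref{eb}) gives the rate.
\end{proof}

\begin{remk}
For a diagonal tensor, $f_t$ is a sum of functions of one variable. If $q_i\ge0$, the $i$th summand is minimized only at $0$. If $q_i<0$ and $0$ minimizes the $i$th summand for some $t$, then it does so for all larger $t$. So the recovery set is an interval. We shall see that no degree of diagonal dominance preserves this property.
\end{remk}

Our examples are first built for a simpler objective. Fix $\eta\in(0,1)$ and put $\theta=\eta/2$. An \emph{admissible system} consists of weights $\omega_i,w_i>0$ and functions
\[G_i(z)=z_i^d-P_i(z)+c_i\qquad(i\in[n])\]
with the following properties. Each $c_i$ is real. Each $P_i$ is zero or a form of degree $d$ in the variables preceding $z_i$, with nonnegative coefficients of sum at most $2$. Finally, $w_i\le\theta w_j$ whenever $z_j$ occurs in $P_i$. The \emph{objective} of the system is
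\begin{equation}\label{g}
g_t(z)=\frac12\sum_i\omega_i\,(G_i(z))_-^2+t\sum_iw_iz_i^p,\qquad z\in\R^n_+ .
\end{equation}
We call $\frac12\omega_i(G_i)_-^2$ the \emph{$i$th residual term}. At a minimizer $z$ of $g_t$,
\begin{equation}\label{active}
z_i>0\quad\Longrightarrow\quad G_i(z)<0 .
\end{equation}
Indeed, $\partial_ig_t(z)=0$. The penalty contributes a positive amount to this derivative and the residual terms with $j\ne i$ contribute nonnegative amounts. So the $i$th residual term has negative derivative.

The next lemma turns the signs of the $G_i$ into exact supports for (\ref{model}).

\begin{lemma}\label{transfer}
Consider an admissible system, a compact set $E\subset(0,\infty)$ and a locally constant map $t\mapsto S(t)\subseteq[n]$ on $E$. Suppose that for each $t\in E$ every minimizer $z$ of $g_t$ satisfies
\[G_i(z)<0\quad(i\in S(t)),\qquad G_i(z)>0\quad(i\notin S(t)).\]
Then there are an $\eta$-triangular $\A\in T_{m,n}$ and $q\in\R^n$ such that, for each $t\in E$, every minimizer of $f_t$ has support $S(t)$. The solution of TCP$(q,\A)$ has the same support as the solution of $z\ge0$, $G(z)\ge0$, $z^TG(z)=0$.
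\end{lemma}

\begin{proof}
For $\kappa>0$ define $\A$ and $q$ by
\[u_i=(\kappa^2w_i)^{1/p}z_i,\qquad F_i(u)=\kappa\sqrt{\omega_i}\,G_i(z).\]
These positive scalings preserve the support of the solution. For each $i$, the absolute values of the off-diagonal entries sum to at most $2\theta^{d/p}\le\eta$ times the diagonal entry. So $\A$ is $\eta$-triangular. By homogeneity of $\psi$,
\[\kappa^{-2}f_t(u)=\hat f_{\kappa,t}(z):=\sum_i\omega_i\,\psi\big(\kappa_iz_i,G_i(z)\big)+t\sum_iw_i|z_i|^p,\qquad \kappa_i=\kappa^{2/p-1}w_i^{1/p}\omega_i^{-1/2}.\]

We claim that every large $\kappa$ works. If not, take a sequence $\kappa\to\infty$, parameters $t_\kappa\to t$ in $E$, and minimizers $z^\kappa$ of $\hat f_{\kappa,t_\kappa}$ on $\R^n$ whose supports differ from $S:=S(t)=S(t_\kappa)$. The minimum values $v_\kappa$ are at most $2\sum_i\omega_i(G_i(0))_-^2$, the value at the origin. So we may assume $z^\kappa\to\bar z$. The inequality in (\ref{psi}) gives $\bar z\ge0$ and $\liminf v_\kappa\ge g_t(\bar z)$.

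Let $z^*$ minimize $g_t$. By (\ref{active}) it vanishes outside $S$. Add $\kappa^{-1/2}$ to each of its entries in $S$ and evaluate $\hat f_{\kappa,t_\kappa}$ at the resulting point. Since $\kappa_i\kappa^{-1/2}\to\infty$, the other two relations in (\ref{psi}) show that this value tends to $g_t(z^*)$. Consequently $\bar z$ minimizes $g_t$ and $v_\kappa\to g_t(\bar z)$.

Let $i\in S$, so that $G_i(\bar z)<0$. If $z_i^\kappa=0$ infinitely often, then (\ref{psi}) gives $\lim v_\kappa\ge g_t(\bar z)+\frac32\omega_iG_i(\bar z)^2$, which is false.

Let $i\notin S$, so that $G_i(\bar z)>0$ and $\bar z_i=0$. Replace $z_i^\kappa$ by $0$. For large $\kappa$ this makes the $i$th term $\psi(\kappa_iz_i,G_i(z))$ vanish. The other terms of this kind change by $O(|z_i^\kappa|)$, uniformly in $\kappa$, because they are bounded and $\phi$ is Lipschitz in its second argument. The penalty drops by $t_\kappa w_i|z_i^\kappa|^p$. As $z_i^\kappa\to0$ and $p<1$, minimality forces $z_i^\kappa=0$ for large $\kappa$.

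Thus $\supp z^\kappa=S$ for large $\kappa$, a contradiction.
\end{proof}

We next run a program using only forms with positive coefficients. Take variables $z_0,\dots,z_k$ and the averages
\[\mu_i=\frac{z_0+\dots+z_{i-1}}{i}\quad(2\le i\le k+1),\qquad \mu=\mu_2 .\]
Given forms $P_i(z_0,\dots,z_{i-1})$ of degree $d$ with positive coefficients for $2\le i\le k$, define $Z(x)\in\R_+^{k+1}$ for $x=(x_0,x_1)\in\R^2_+$ by
\[Z_0=x_0^{1/d},\qquad Z_1=x_1^{1/d},\qquad Z_i=P_i(Z_0,\dots,Z_{i-1})^{1/d}.\]
The map $Z$ is continuous, nondecreasing and positively homogeneous of degree $1/d$. For the \emph{base choice} $P_i=\mu_i^d$, all the $Z_i$ with $i\ge2$ and all the $\mu_i(Z)$ equal $(Z_0+Z_1)/2$. Let $\Omega=[\frac12,2]^2$.

\begin{lemma}\label{chain}
Let $h_1,\dots,h_k$ be a program of degree $d$, let $\ell_1(z_0,z_1)$ be a linear form, and let $\eps>0$. For $2\le i\le k$ there are forms $P_i$ as above and linear forms $\ell_i(z_0,\dots,z_i)$ such that the coefficients of $P_i$ are within $\eps$ of those of $\mu_i^d$, and
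\[\big|\ell_i/\mu-h_i(\ell_1/\mu)\big|<\eps\qquad\text{at }Z(x),\text{ for all }x\in\Omega.\]
\end{lemma}

\begin{proof}
We use induction on $k$; for $k=1$ there is nothing to prove. Choose the forms with $i<k$ for an accuracy $\eps'\le\eps$. Then
\[\widetilde Q=\mu^d\,Q_k(\ell_1/\mu,\dots,\ell_{k-1}/\mu)\]
is a form of degree $d$ in $z_0,\dots,z_{k-1}$, or zero. All functions below are evaluated at $Z(x)$, and all limits are uniform on $\Omega$. As $\eps'\to0$ we have $\mu_k/\mu\to1$ and $\widetilde Q/\mu^d\to h_k(\ell_1/\mu)$. Fix $\eps'$, and with it the forms for $i<k$, so that
\[\big|\widetilde Q/(\mu\,\mu_k^{d-1})-h_k(\ell_1/\mu)\big|<\eps/2 .\]
For $\sigma>0$ put $P_k=\mu_k^d+\sigma d\,\widetilde Q$ and $\ell_k=(z_k-\mu_k)/\sigma$. Every monomial of degree $d$ in $z_0,\dots,z_{k-1}$ has a positive coefficient in $\mu_k^d$. So for small $\sigma$ the coefficients of $P_k$ are positive and within $\eps$ of those of $\mu_k^d$. As $\sigma\to0$,
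\[\ell_k=\frac{(\mu_k^d+\sigma d\,\widetilde Q)^{1/d}-\mu_k}{\sigma}\longrightarrow\frac{\widetilde Q}{\mu_k^{d-1}}.\]
A small $\sigma$ completes the induction.
\end{proof}

We can now give the main construction. Two coordinates compete for a fixed capacity, and their difference records $t$. The following coordinates run the program on this difference. Because the capacity is used in full, a form with positive coefficients stays constant along the path. Small perturbations of that form switch the last coordinates on and off.

\begin{theorem}\label{main}
Let $p,\eta\in(0,1)$ and $m\ge2$. Let $R_1,\dots,R_r$ be outputs of a program of degree $m-1$ and length $k$, and let $E\subset(0,\infty)$ be a nonempty compact set containing no zero of any $R_j$. Put $n=k+2+r$. Then there are an $\eta$-triangular $Z$-tensor $\A\in T_{m,n}$ and $q\in\R^n$ such that the solution of TCP$(q,\A)$ has support $[n]$ and, for each $t\in E$, every minimizer $u$ of $f_t$ satisfies
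\[\supp u=[k+2]\cup\{k+2+j:\ R_j(t)>0\}.\]
\end{theorem}

\begin{proof}
In this proof the coordinates are numbered $0,\dots,n-1$. Write $R_j=V_j(h_1,\dots,h_k)$ with $\deg V_j\le d$. Put $w_i=\theta^i$ and $e=(1,1)$. For a choice of $P_2,\dots,P_k$ let
\[H(x)=\sum_{i=0}^kw_iZ_i(x)^p,\qquad N(x)=\mu_{k+1}(Z(x))^d .\]
These functions increase in each variable and are positively homogeneous of degrees $\alpha$ and $1$. Denote them by $H^0$ and $N^0$ for the base choice. Then $N^0(e)=1$ and $\nabla N^0(e)=(\frac12,\frac12)$. The gradient $\gamma=\nabla H^0(e)$ has entries $\gamma_i=\alpha(w_i+\frac12\sum_{j=2}^kw_j)$ for $i=0,1$. So
\[\gamma_0>\gamma_1>0,\qquad\gamma_0+\gamma_1=\alpha H^0(e).\]
Fix $K>\gamma_0\max E$ and put $c=(\gamma_0-\gamma_1)/(2K)$. Then $0<ct<\frac12$ for $t\in E$.

For small $\delta>0$ apply Lemma \ref{chain} with
\[\ell_1=\frac{d}{2c\delta}(z_1-z_0),\qquad \eps=\delta^2 .\]
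The coefficients of each $P_i$ then sum to at most $2$. On $\Omega$ the functions $H$ and $N$ depend smoothly on these coefficients, so
\begin{equation}\label{close}
H=H^0+O(\delta^2),\qquad N=N^0+O(\delta^2)\qquad\text{uniformly on }\Omega .
\end{equation}
Define the forms $\widetilde V_j=\mu^dV_j(\ell_1/\mu,\dots,\ell_k/\mu)$ of degree $d$. On $\R^2_+$ define
\begin{align*}
\rho_t(x)&=\frac K{2\delta}\sum_{i=0}^1(1+\delta-x_i)_+^2+tH(x)+tw_{k+1}\,(N(x)-1)_+^\alpha,\\
D_t(x)&=-\frac K\delta\sum_{i=0}^1(1+\delta-x_i)_+\,x_i+t\alpha H(x).
\end{align*}
Thus $D_t(x)$ is the derivative at $\lambda=1$ of the first two terms of $\rho_t(\lambda x)$.

\medskip
\noindent\emph{Step 1. For small $\delta$, all $t\in E$ and all minimizers $x$ of $\rho_t$,}
\begin{equation}\label{step1}
x>0,\qquad N(x)=1,\qquad D_t(x)<0,\qquad R_j(t)\,\widetilde V_j(Z(x))>0\quad(j\in[r]).
\end{equation}
Take any sequence $\delta\to0$, with parameters $t\to\bar t$ in $E$ and minimizers $x=e+\delta\xi$ of $\rho_t$. By compactness of $E$, it suffices to prove (\ref{step1}) along a subsequence.

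Monotonicity of $H$ and $N$ gives $x_i\le1+\delta$, that is, $\xi\le e$. By (\ref{close}), $N((1-\delta)e)<1$ for small $\delta$, and so $\rho_t((1-\delta)e)\le4K\delta+tH(e)$. Therefore
\begin{equation}\label{scaled}
\frac K2\|e-\xi\|^2+t\,\frac{H(x)-H(e)}\delta+tw_{k+1}\delta^{\alpha-1}\Big(\frac{N(x)-1}\delta\Big)_+^\alpha=\frac{\rho_t(x)-tH(e)}{\delta}\le4K .
\end{equation}
Since $H\ge0$, this gives $\|\xi\|=O(\delta^{-1/2})$, so $x\to e$. By (\ref{close}), the second term on the left is then $O(\|\xi\|+\delta)$. Hence $\xi$ is bounded, and we may assume $\xi\to\bar\xi$.

Again by (\ref{close}), uniformly for $\zeta$ in a bounded set,
\[\frac{H(e+\delta\zeta)-H(e)}\delta\to\gamma^T\zeta,\qquad\frac{N(e+\delta\zeta)-1}\delta\to\frac{\zeta_0+\zeta_1}2 .\]
As $\delta^{\alpha-1}\to\infty$, (\ref{scaled}) forces $\bar\xi_0+\bar\xi_1\le0$. If $\zeta_0+\zeta_1<0$, the last term of $\rho_t(e+\delta\zeta)$ vanishes for small $\delta$. Comparing $x$ with these points shows that $\bar\xi$ solves the convex problem
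\[\min\ \frac K2\sum_{i=0}^1(1-\zeta_i)_+^2+\bar t\,\gamma^T\zeta\qquad\text{subject to}\quad\zeta_0+\zeta_1\le0 .\]
The point $(-c\bar t,c\bar t)$ satisfies the optimality conditions with multiplier $K-\bar t(\gamma_0+\gamma_1)/2>0$, and the objective is strictly convex near it. So $\bar\xi=(-c\bar t,c\bar t)$.

It follows that $(Z_1(x)-Z_0(x))/\delta\to2c\bar t/d$, and hence $\ell_1/\mu\to\bar t$ at $Z(x)$. Since $\mu\to1$, Lemma \ref{chain} gives $\widetilde V_j(Z(x))\to R_j(\bar t)\ne0$. Moreover
\[D_t(x)\to-2K+\bar t(\gamma_0+\gamma_1)\in(-\infty,0).\]
Finally, $\lambda=1$ minimizes $\rho_t(\lambda x)$. If $N(x)<1$, this gives $D_t(x)=0$. If $N(x)>1$, it gives
\[D_t(x)=-t\alpha w_{k+1}N(x)\,(N(x)-1)^{\alpha-1},\]
which tends to $-\infty$ because $N(x)\to1$. Neither case can occur infinitely often. This proves (\ref{step1}).

\medskip
\noindent\emph{Step 2. The admissible system.}
Fix $\delta$ so small that (\ref{step1}) holds and $N((1+\delta)e)>1$; the latter is possible by (\ref{close}). Choose $\eps_0>0$ so small that each form
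\[B_j=\mu_{k+1}^d+\eps_0\widetilde V_j\]
has positive coefficients of sum at most $2$ and exceeds $1$ at $Z((1+\delta)e)$. For $M>0$ put
\begin{align*}
G_i&=z_i^d-1-\delta,&\omega_i&=K/\delta&&(i=0,1),\\
G_i&=z_i^d-P_i,&\omega_i&=M&&(2\le i\le k),\\
G_{k+1}&=z_{k+1}^d-\mu_{k+1}^d+1,&\omega_{k+1}&=M,\\
G_{k+1+j}&=z_{k+1+j}^d-B_j+1,&\omega_{k+1+j}&=1/M&&(j\in[r]).
\end{align*}
With $w_i=\theta^i$ this system is admissible. The solution of its complementarity problem begins with $Z((1+\delta)e)$, and its remaining entries are positive by the choice of $\delta$ and $\eps_0$.

\medskip
\noindent\emph{Step 3. For large $M$, all $t\in E$ and all minimizers $z$ of $g_t$,}
\begin{equation}\label{step3}
G_i(z)<0\quad(0\le i\le k+1),\qquad R_j(t)\,G_{k+1+j}(z)<0\quad(j\in[r]).
\end{equation}
Take any sequence $M\to\infty$, with $t\to\bar t$ in $E$ and minimizers $z$ of $g_t$. Again it suffices to prove the claim along a subsequence.

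Let $x^*$ minimize $\rho_{\bar t}$. Since $N(x^*)=1$, the functions $G_2,\dots,G_{k+1}$ vanish at $(Z(x^*),0,\dots,0)$. Comparison with this point gives
\begin{equation}\label{limsup}
\limsup g_t(z)\le\min\rho_{\bar t}.
\end{equation}
So we may assume $z\to\bar z$, and $G_i(\bar z)\ge0$ for $2\le i\le k+1$. Put $\bar x=(\bar z_0^d,\bar z_1^d)$. By induction on $i$ we get $\bar z_i\ge Z_i(\bar x)$ for $i\le k$, and then $\bar z_{k+1}^d\ge(N(\bar x)-1)_+$. With the residual terms of weight $M$ left out, $g_t(z)$ therefore tends to
\[\frac K{2\delta}\sum_{i=0}^1(1+\delta-\bar x_i)_+^2+\bar t\sum_{i=0}^{n-1}w_i\bar z_i^p\ \ge\ \rho_{\bar t}(\bar x)\ \ge\ \min\rho_{\bar t}.\]
By (\ref{limsup}) both inequalities are equalities, and the omitted terms tend to zero. So $\bar x$ minimizes $\rho_{\bar t}$, it satisfies (\ref{step1}), and
\begin{equation}\label{limit}
\bar z=(Z(\bar x),0,\dots,0),\qquad M\,(G_i(z))_-^2\to0\quad(2\le i\le k+1).
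\end{equation}

For $i\le k$ we have $\bar z_i>0$, so (\ref{active}) gives $G_i(z)<0$ for large $M$. Since $N(\bar x)=1$, we have $G_{k+1+j}(\bar z)=-\eps_0\widetilde V_j(Z(\bar x))$, whose sign is opposite to that of $R_j(\bar t)$.

It remains to treat $G_{k+1}$. Suppose that $G_{k+1}(z)\ge0$ infinitely often. Multiply $z_0,\dots,z_k$ by $\lambda^{1/d}$ and differentiate $g_t$ at $\lambda=1$. By minimality the derivative is zero. The residual term of $G_{k+1}$ contributes nothing. For $2\le i\le k$ the function $G_i$ is multiplied by $\lambda$, so its residual term contributes $M(G_i(z))_-^2$, which tends to zero by (\ref{limit}). The last $r$ residual terms contribute $O(1/M)$. The remaining contribution tends to $D_{\bar t}(\bar x)<0$. This contradiction proves (\ref{step3}).

Fix such an $M$. The signs of the $R_j$ are locally constant on $E$, so Lemma \ref{transfer} applies and gives the theorem.
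\end{proof}

\begin{corol}\label{universal}
Let $p,\eta\in(0,1)$. Let $E_1,\dots,E_\nu$ be pairwise disjoint nonempty compact subsets of $(0,\infty)$, and let $S_1,\dots,S_\nu$ be arbitrary subsets of $[r]$. For every large enough $m$ there are an $\eta$-triangular $Z$-tensor $\A\in T_{m,r+3}$ and a vector $q$ such that the solution of TCP$(q,\A)$ has support $[r+3]$ and, for $t\in E_l$, every minimizer of $f_t$ has support
\[\{1,2,3\}\cup\{3+j:j\in S_l\}.\]
If the $E_l$ are intervals, every $m\ge\max\{\nu,2\}$ will do. In particular, in dimension four the recovery set can contain $E_1$ and avoid $E_2$.
\end{corol}

\begin{proof}
By the Weierstrass approximation theorem there are polynomials $R_j$ that are positive on $E_l$ when $j\in S_l$ and negative on $E_l$ otherwise. For intervals, degree $\nu-1$ suffices, with at most one zero in each gap. Apply Theorem \ref{main} with $k=1$. For the last statement take $r=1$, $S_1=\{1\}$ and $S_2=\emptyset$.
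\end{proof}

Thus the sufficient conditions on $t$ in \cite[Theorem 3.9]{DD} cannot be sharpened to thresholds that are also necessary, even for triangular $Z$-tensors. We now count the components of the recovery set.

\begin{theorem}\label{lower}
Let $p,\eta\in(0,1)$, $m\ge2$ and $n\ge4$. There are an $\eta$-triangular $Z$-tensor $\A\in T_{m,n}$ and $q\in\R^n$ for which $\REC$ has at least
\[\max\Big\{2^{n-3},\ \tfrac12(m-1)^{n-3}\Big\}\]
connected components.
\end{theorem}

\begin{proof}
We give one example for each of the two numbers.

(a) Let $k=n-3$, and let $\mathsf C_j$ be the Chebyshev polynomial, defined by $\mathsf C_j(\cos s)=\cos js$. Put
\[h_1=t,\qquad h_2=\mathsf C_d(h_1-2),\qquad h_i=\mathsf C_d(h_{i-1})\quad(3\le i\le k+1).\]
Then $R=h_{k+1}=\mathsf C_{d^k}(t-2)$ is an output of the program $h_1,\dots,h_k$. At the decreasing points $t_l=2+\cos(l\pi/d^k)$, $0\le l\le d^k$, it takes the values $(-1)^l$. Apply Theorem \ref{main} with $r=1$ and with $E$ the set of these points. We obtain a problem with $t_l\in\REC$ exactly when $l$ is even. This gives more than $\frac12d^k$ components.

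(b) Let $k=n-2$. On $(0,\infty)$ the function $(1-(1-x)_+^2)/(2x^\alpha)$ attains its maximum $\tau>0$ only at $x_*=2(1-\alpha)/(2-\alpha)\in(0,1)$. Hence $\chi(x)=\frac12(1-x)_+^2+\tau x^\alpha$ has exactly two minimizers on $\R_+$, namely $0$ and $x_*$. For small $\eps>0$ consider the admissible system
\begin{align*}
G_i&=z_i^d-1,&\omega_i&=2^{i-1},&w_i&=2^{i-1}\quad(i\in[k]),\\
G_{k+1}&=z_{k+1}^d-2^{-k}\textstyle\sum_{i=1}^k2^{i-1}z_i^d,&\omega_{k+1}&=\eps\,4^k/x_*^2,&w_{k+1}&=\theta,\\
G_{k+2}&=z_{k+2}^d-z_1^d+x_*/2,&\omega_{k+2}&=\eps^2,&w_{k+2}&=\theta,
\end{align*}
and the parameters $t_l=\tau-\eps l/x_*^\alpha$ for $1\le l<2^k$. For fixed $l$ we have $g_{t_l}=g^0+\eps g^1+\frac12\eps^2(G_{k+2})_-^2$, where
\[g^0=\sum_{i=1}^k2^{i-1}\chi(z_i^d)+\tau\theta\,(z_{k+1}^p+z_{k+2}^p),\qquad g^1=\frac{4^k}{2x_*^2}(G_{k+1})_-^2-\frac l{x_*^\alpha}\sum_{i=1}^nw_iz_i^p .\]
The minimizers of $g^0$ are the following points $z^{(j)}$, $0\le j<2^k$. If $j=\sum_i2^{i-1}\beta_i$ with $\beta_i\in\{0,1\}$, then $(z_i^{(j)})^d=x_*\beta_i$ for $i\le k$, and the last two entries are zero. We find $g^1(z^{(j)})=\frac12j^2-lj$, which is smallest exactly at $j=l$.

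As $\eps\to0$, the minimizers $z$ of $g_{t_l}$ stay bounded and satisfy
\[g^0(z)+\eps g^1(z)\le\min g^0+\eps g^1(z^{(l)})+O(\eps^2).\]
So any limit $\bar z$ minimizes $g^0$ and has $g^1(\bar z)\le g^1(z^{(l)})$. Hence all minimizers tend to $z^{(l)}$. At that point $G_1,\dots,G_{k+1}$ are negative, while $G_{k+2}$ equals $-x_*/2$ for odd $l$ and $x_*/2$ for even $l$.

Fix $\eps$ so small that the minimizers have these signs for all $l$, and apply Lemma \ref{transfer} with $E=\{t_l\}$. By forward substitution, the solution of the complementarity problem has support $[n]$. Thus $t_l\in\REC$ exactly when $l$ is odd. This gives at least $2^{k-1}=2^{n-3}$ components.
\end{proof}

\begin{remk}
The solutions in these examples have no zero entries, but zeros can be added at will. A new coordinate with $F_i(u)=u_i^d+1$ that occurs in no other $F_j$ vanishes in the solution and in every minimizer. So for $4\le s\le n$, Theorem \ref{lower} holds with a solution having $s$ nonzero entries and with $s$ in place of $n$ in the bound.
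\end{remk}

For rational $p$ no tensor, with or without the $Z$ property, can do much worse.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $p=a/b$ with integers $0<a<b$, and let $\A\in T_{m,n}$ and $q\in\R^n$ be arbitrary. Then $(0,\infty)$ can be partitioned into at most $(m+b)^{Cn}$ points and intervals, on each of which the family of supports of the minimizers of $f_t$ is constant.
\end{theorem}

\begin{proof}
For $S\subseteq[n]$ let
\[W_S=\big\{\big(\tfrac12\|\Phi(u)\|^2,\ \|u\|_p^p\big):\ \supp u=S\big\}\subseteq\R^2,\qquad W=\bigcup_SW_S .\]
A point $(X,Y)$ lies in $W_S$ exactly when there are $u,u',v,\beta\in\R^n$ with
\begin{gather*}
u_iu_i'=1\ \ (i\in S),\qquad u_i=0\ \ (i\notin S),\qquad \beta_i^4=u_i^2+F_i(u)^2,\quad v_i^{4b}=u_i^{2a}\ \ (i\in[n]),\\
2X=\sum_i\big(\beta_i^2-u_i-F_i(u)\big)^2,\qquad Y=\sum_iv_i^2 .
\end{gather*}
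Summing squares turns these equations into a single equation of degree at most $8(m+b)$. It has $4n$ quantified variables and two free ones. By Theorem \ref{qe}, all $2^n$ sets $W_S$ can be described without quantifiers by $(m+b)^{O(n)}$ polynomials of degree $(m+b)^{O(n)}$.

The function $f_t$ has a minimizer with support $S$ exactly when
\[\exists\,(X,Y)\in W_S\quad\forall\,(X',Y')\in W:\qquad X+tY\le X'+tY' .\]
This formula has two blocks of two variables and one free variable. A second application of Theorem \ref{qe}, for each $S$, gives a total of $(m+b)^{O(n)}$ polynomials in $t$ of degree $(m+b)^{O(n)}$ whose signs decide all these conditions. The real zeros of the nonzero ones give the required partition.
\end{proof}

\begin{corol}
Fix a rational $p\in(0,1)$. For $m\ge2$ and $n\ge4$, the largest number of components of $\REC$, over feasible problems with a $Z$-tensor $\A\in T_{m,n}$, is $m^{\Theta(n)}$. The implied constants depend only on $p$. The same holds within the class of $\eta$-triangular tensors, for each $\eta\in(0,1)$.
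\end{corol}

\begin{proof}
The bound in Theorem \ref{lower} is at least $\max\{2,(m-1)/2\}^{n-3}\ge m^{(n-3)/3}\ge m^{n/12}$. The recovery set is a union of pieces of the partition in Theorem \ref{upper}, which gives the upper bound.
\end{proof}

\section{Conclusion}

For feasible $Z$-tensor problems, the convergence theorem of Deb and Das improves to exact recovery of the sparse support for all small $t$, with error $O(t)$. It does not improve to a threshold rule. Even for triangular tensors with arbitrarily strong diagonal dominance, the correct support can be lost and regained $m^{\Omega(n)}$ times, and for fixed rational $p$ this order of growth is optimal.

Our tensors depend on $p$ and come from limiting arguments, so we have no bound on the spread of their entries. We have also not determined the best constant in the exponent, a matching upper bound for irrational $p$, or whether the number of components is bounded independently of $m$ in dimensions two and three.

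\end{document}
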